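\documentclass[fleqn,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\kon{k_{\rm on}}
\def\koff{k_{\rm off}}
\def\En{\mathcal{E}}
\def\one{\mathbf{1}}

\title{A detailed-balance approach to diffusion-influenced reversible binding: a short proof of the sensor occupancy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calcium ion in a presynaptic terminal diffuses, exchanges with buffers, and binds reversibly to a vesicular sensor. For a spherical sensor inside a concentric reflecting sphere, with linear and reversible buffer kinetics, Reva, DiGregorio and Grebenkov expressed the probability that the ion occupies the sensor as a series of exponentials. Their derivation inverts a ratio of determinants by residues, assuming that the poles are simple and that branch cuts do not contribute. Here we give a short proof of their formula that uses neither determinants nor complex analysis. We treat the sensor as one more state of the ion. Detailed balance then makes the series an orthogonal expansion, and the flux through the sensor determines the decay rates and the coefficients from one scalar function. The proof covers any number of mobile and fixed buffers, any finite positive binding constant and any unbinding rate of the sensor. It needs no assumption on the poles and gives absolute and uniform convergence down to time zero.
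\end{abstract}

\section*{Introduction}

Neurotransmitter release is triggered by calcium ions that travel from a channel to a sensor on a synaptic vesicle. Buffers capture and release the ions along the way, and an ion that has reached the sensor may leave it and return many times. The basic quantity is therefore the occupancy probability $P(t,r)$: the probability that an ion, released at distance $r$ from the center of the sensor, is bound to it at time $t$.

Several parts of this problem are classical. Naraghi and Neher \cite{NN} solved the linearized steady-state problem for any number of buffers by means of a reaction-diffusion matrix. Renewal relations between reversible and irreversible binding were developed by Agmon and Szabo \cite{AS}. Reva, DiGregorio and Grebenkov \cite{RDG} combined buffers with reversible binding in a spherical shell. Their main result, Eqs.~(18)--(24) of the arXiv version, is a series for $P(t,r)$. To obtain it, they find the Laplace-transformed first-binding time density from the determinant and cofactors of a boundary matrix, sum over rebinding events, and apply the residue theorem. As they point out, the simplicity of the poles and the treatment of branch cuts are checked numerically but not proved. The steady state is computed for at most one buffer and inferred on physical grounds otherwise. A single mobile buffer already requires the removal of spurious zeros, and a fixed buffer requires a separate singular limit.

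Later work treated general domains without buffers. Grebenkov and Kumar \cite{GK} used the same formal residue expansion, setting aside the unbinding rates at which they expected multiple poles. Grebenkov \cite{G23} expressed the Laplace-transformed solution through the Dirichlet-to-Neumann operator. In the absence of buffers, our function $G$ below, evaluated on the sensor, is the reciprocal of the radial eigenvalue of that operator.

Here we prove the formula of Ref.~\cite{RDG} from detailed balance, which holds because the states of the ion form a tree \cite{Kelly}. Adding one coordinate to make a boundary condition self-adjoint is a device of Walter \cite{Walter} and Fulton \cite{Fulton} for scalar equations. Obtaining uniform convergence from the energy norm is also a known idea \cite{BC}, and our diagonalization of the buffer equations follows the spirit of Ref.~\cite{NN}. We use these ideas but none of the theorems of those papers. What shortens the present problem is that a single number, the flux through the sensor, fixes both the profile and the amplitude of each mode. This flux equals the energy of the mode, so it is positive for every decaying mode of the series. That fact excludes all the degenerate cases at once.

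\section*{Results}

\subsection*{Analytical model}

We use the model of Ref.~\cite{RDG}, whose equations are recalled in Methods. The sensor is a sphere of radius $\rho$ inside a concentric reflecting sphere of radius $R$. The ion is either free (state $0$) or attached to one of $M\geq0$ buffers (states $1,\ldots,M$). It has diffusion coefficient $D_i$ in state $i$, and it switches between states $0$ and $i$ at rates $k_{0i}$ and $k_{i0}$. A free ion binds to the sensor with rate constant $\kon$ and unbinds at rate $\koff$. Throughout the paper,
\begin{equation}\label{eq:hyp}
D_0>0,\qquad 0<\kon<\infty,\qquad \koff\geq0,\qquad D_i\geq0,\quad k_{0i}>0,\quad k_{i0}>0\quad(1\leq i\leq M).
\end{equation}
State $i$ is \emph{mobile} if $D_i>0$ and \emph{fixed} if $D_i=0$. With $N_A$ the Avogadro number, put
\[
\lambda=\frac{\koff\rho^2}{D_0},\qquad \mu=\frac{\kon}{4\pi\rho D_0N_A},\qquad \pi_0=1,\qquad \pi_i=\frac{k_{0i}}{k_{i0}} .
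\]
From now on we measure lengths in units of $\rho$ and times in units of $\rho^2/D_0$, so that $\rho=D_0=1$.

\subsection*{Occupancy probability for any number of buffers}

The radial profiles in the series are
\begin{equation}\label{eq:u}
u(\alpha,r)=\frac{\sin(\alpha(R-r))-R\alpha\cos(\alpha(R-r))}{r},\qquad u'=\partial_r u .
\end{equation}
Let $s$ be a real number that is not the rate $k_{i0}$ of a fixed buffer. Denote by $z_0,z_1,\ldots$ the distinct roots of
\begin{equation}\label{eq:disp}
z=s+\sum_{i=1}^M k_{0i}\bigl(v_i(z)-1\bigr),\qquad v_i(z)=\frac{k_{i0}}{k_{i0}-s+D_iz}.
\end{equation}
There are at most $M+1$ of them, and we shall see that they are real. Set
\begin{equation}\label{eq:weights}
\alpha^{(j)}=\sqrt{z_j},\qquad \omega_j=\Bigl(1+\sum_{i=1}^M\pi_iD_i\,v_i(z_j)^2\Bigr)^{-1},
\end{equation}
with either choice of the square root, which may be imaginary. We call such an $s$ \emph{regular} if $u'(\alpha^{(j)},1)\neq0$ for every $j$. These are exactly the values at which the following real functions are defined:
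\begin{equation}\label{eq:GF}
G(s,r)=-\sum_j\omega_j\frac{u(\alpha^{(j)},r)}{u'(\alpha^{(j)},1)},\qquad F(s)=s-\lambda+\mu s\,G(s,1).
\end{equation}

\begin{theorem}
Under the assumptions (\ref{eq:hyp}), the positive regular zeros of $F$ form an infinite sequence $s_n=\alpha_n^2$, $n\geq1$, and $F'(s_n)>0$ for each $n$. For all $t\geq0$ and $1\leq r\leq R$,
\begin{equation}\label{eq:P}
P(t,r)=P_\infty+\sum_{n=1}^\infty e^{-\alpha_n^2t}\sum_j b_n^{(j)}\,u(\alpha_n^{(j)},r),
\qquad
b_n^{(j)}=-\frac{\mu\,\omega_j}{F'(s_n)\,u'(\alpha_n^{(j)},1)},
\end{equation}
where $\alpha_n^{(j)}$ and $\omega_j$ are given by Eq.~(\ref{eq:weights}) at $s=s_n$, and
\begin{equation}\label{eq:Pinf}
P_\infty=\biggl(1+\lambda\,\frac{R^3-1}{3\mu}\Bigl(1+\sum_{i=1}^M\frac{k_{0i}}{k_{i0}}\Bigr)\biggr)^{-1}.
\end{equation}
The series over $n$ converges absolutely, and uniformly in $t$ and $r$.
\end{theorem}

In physical units, $t$ becomes $D_0t/\rho^2$ and $\lambda(R^3-1)/(3\mu)$ becomes $4\pi(R^3-\rho^3)N_A\koff/(3\kon)$. The theorem is then the formula of Ref.~\cite{RDG}, with the assumption of simple poles removed. The whole proof is in Methods. The Supplementary Information specializes the result to zero and one buffer and checks that the coefficients agree with those of Ref.~\cite{RDG}.

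\section*{Discussion and Conclusion}

The determinants of the earlier derivation arise because the free state obeys a Robin condition on the sensor, while the buffer-bound states obey Neumann conditions. These conditions are mixed when the bulk equations are diagonalized. If the flux is regarded as given, every mobile state has a prescribed derivative, and the boundary conditions decouple together with the equations. Only the scalar equation $F(s)=0$ remains. The inversion of the Laplace transform is replaced by the orthogonal expansion of one vector, and $P_\infty$ is the projection of that vector on the constants. The number of buffers plays no role in either step.

The theorem shows that terms such as $te^{-\koff t}$, considered in Ref.~\cite{GK}, do not occur in the concentric geometry. The proof also gives the sum rule
\begin{equation}\label{eq:sum}
\sum_{n=1}^\infty\frac1{F'(s_n)}=1 .
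\end{equation}
Since its terms are positive, it measures the total weight of the roots omitted in a computation. This may be useful with fixed buffers, when roots can accumulate at the rates $k_{i0}$. Our results concern a single ion and linear buffer kinetics. They do not address saturation of the sensor by several ions.

\section*{Methods}

Besides linear algebra and elementary Hilbert space theory, we use three textbook facts. The embedding of $H^1(1,R)$ in $C[1,R]$ is compact. A compact self-adjoint operator on a separable Hilbert space has an orthonormal basis of eigenvectors, with eigenvalues tending to zero. A bounded continuous function on $[0,\infty)$ is determined by its Laplace transform.

\subsection*{Theoretical model}

Let $S_i(t,r)$ be the probability that an ion started at radius $r$ in state $i$ has not bound to the sensor by time $t$. Put $k_{il}=0$ unless exactly one of $i,l$ is zero, and let $\Delta=\partial_r^2+(2/r)\partial_r$. The model is specified by $S_i(0,r)=1$ and
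\begin{equation}\label{eq:S}
\begin{aligned}
&\partial_tS_i=D_i\Delta S_i+\sum_l k_{il}(S_l-S_i) &&(0\leq i\leq M),\\
&\partial_rS_i(t,R)=0,\qquad \partial_rS_i(t,1)=\delta_{i0}\,\mu S_0(t,1) &&(i\text{ mobile}).
\end{aligned}
\end{equation}
After each binding, the ion waits for an independent exponential time of rate $\lambda$ and then starts afresh in the free state at $r=1$.

\subsection*{Sensor occupancy probability}

We label the sensor-bound state by $*$. Let $P_i(t,r)$ and $P_*(t)$ be the occupancy probabilities for an ion started in state $i$ and on the sensor, respectively, so that $P=P_0$. Conditioning on the first binding shows that $P_i$ is the convolution of the density $-\partial_tS_i$ with the bounded function $P_*$. In particular, it is continuous in $t$. Conditioning also on the first unbinding, we get for the Laplace transforms at $p>0$
\[
\tilde P_i=(1-p\tilde S_i)\,\tilde P_*,\qquad (p+\lambda)\tilde P_*=1+\lambda\tilde P_0(p,1).
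\]
For a vector $f=(f_0,\ldots,f_M;f_*)$ of $M+1$ real functions and one number, define the \emph{flux}
\[
J(f)=\mu\bigl(f_*-f_0(1)\bigr).
\]
By Eq.~(\ref{eq:S}), the vector $(\tilde P_0,\ldots,\tilde P_M;\tilde P_*)$ solves the following system with $s=-p$ and $\sigma=1$:
\begin{subequations}\label{eq:sys}
\begin{align}
&D_i\Delta f_i+\sum_l k_{il}(f_l-f_i)+sf_i=0 &&(0\leq i\leq M),\label{eq:a}\\
&f_i'(R)=0,\qquad f_i'(1)=-\delta_{i0}\,J(f) &&(i\text{ mobile}),\label{eq:b}\\
&sf_*+\sigma=(\lambda/\mu)\,J(f).\label{eq:c}
\end{align}
\end{subequations}
The modes of the series will solve the same system with $\sigma=0$.

\subsection*{Radial profile for a given flux}

\begin{lemma}\label{lem:flux}
Let $s$ be real. Equations (\ref{eq:a}, \ref{eq:b}) have a solution with $J(f)\neq0$ if and only if $s$ is regular. Every such solution satisfies $f_0=J(f)\,G(s,\cdot)$, and for it Eq.~(\ref{eq:c}) is equivalent to
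\begin{equation}\label{eq:JF}
J(f)\,F(s)=-\mu\sigma .
\end{equation}
\end{lemma}

\begin{proof}
For a fixed buffer, Eq.~(\ref{eq:a}) reads $(k_{i0}-s)f_i=k_{i0}f_0$. If $s=k_{i0}$, this forces $f_0=0$ and $J(f)=-f_0'(1)=0$, and $s$ is not regular. Otherwise we eliminate the fixed components. The mobile ones then obey $\Delta f=-Af$, where the constant matrix $A$ has off-diagonal entries $k_{il}/D_i$. By detailed balance, $\pi_ik_{il}=\pi_lk_{li}$, this matrix is symmetric for the scalar product $(x|y)=\sum_i\pi_iD_ix_iy_i$.

For $i\geq1$, row $i$ of $Av=zv$ reads $(k_{i0}-s+D_iz)v_i=k_{i0}v_0$. When $v_0=1$, it gives $v_i=v_i(z)$, and row $0$ becomes Eq.~(\ref{eq:disp}). Thus the $z_j$ are the eigenvalues that have an eigenvector $v^{(j)}$ with $v^{(j)}_0=1$. They are real by symmetry, and simple because $v_0$ determines $v$. All other eigenspaces are orthogonal to $(1,0,\ldots,0)$. Since $(v^{(j)}|v^{(j)})=1/\omega_j$, we have
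\begin{equation}\label{eq:unit}
(1,0,\ldots,0)=\sum_j\omega_j\,v^{(j)} .
\end{equation}

Given a solution with $J=J(f)\neq0$, the functions $Y_j=(v^{(j)}|f)$ satisfy
\[
\Delta Y_j=-z_jY_j,\qquad Y_j'(R)=0,\qquad Y_j'(1)=-J .
\]
Here $z_j\neq0$, since otherwise $r^2Y_j'$ would be constant. The first two conditions therefore make $Y_j$ a multiple of $u(\alpha^{(j)},\cdot)$. The third shows that $u'(\alpha^{(j)},1)\neq0$ and fixes the multiple. Hence $s$ is regular, and Eq.~(\ref{eq:unit}) gives $f_0=\sum_j\omega_jY_j=JG(s,\cdot)$. Substituting $f_*=J/\mu+JG(s,1)$ turns Eq.~(\ref{eq:c}) into Eq.~(\ref{eq:JF}).

Conversely, for regular $s$, take the mobile components $-\sum_j\omega_jv^{(j)}u(\alpha^{(j)},r)/u'(\alpha^{(j)},1)$ and put $f_*=f_0(1)+1/\mu$. By Eq.~(\ref{eq:unit}), this gives a solution with $J(f)=1$.
\end{proof}

\subsection*{Orthogonal modes}

Assume $\lambda>0$ until the last subsection, and put $\pi_*=\mu/\lambda$. Writing $\int$ for the integral over $(1,R)$ with weight $r^2dr$, define
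\begin{align*}
\langle f,g\rangle&=\sum_{i=0}^M\pi_i\int f_ig_i+\pi_*f_*g_*,\\
\En(f,g)&=\sum_{i\text{ mobile}}\pi_iD_i\int f_i'g_i'+\sum_{i=1}^Mk_{0i}\int(f_i-f_0)(g_i-g_0)+\frac{J(f)J(g)}{\mu}.
\end{align*}
Let $V$ consist of the vectors whose mobile components are in $H^1(1,R)$ and whose fixed components are in $L^2(1,R)$. It is a Hilbert space for $(f,g)_V=\En(f,g)+\langle f,g\rangle$. Both $|J(f)|$ and $\max_r|f_0(r)|$ are at most a constant times $\|f\|_V$.

The indicator of the sensor state, $e=(0,\ldots,0;1)$, belongs to $V$, and
\begin{equation}\label{eq:JE}
J(f)=\En(f,e).
\end{equation}
For $f\in V$, the system (\ref{eq:sys}) is equivalent to
\begin{equation}\label{eq:weak}
\En(f,g)-s\langle f,g\rangle=\sigma\langle e,g\rangle\qquad\text{for all }g\in V.
\end{equation}
To see this, multiply Eq.~(\ref{eq:a}) by $\pi_ig_i$, integrate by parts, sum over $i$, and add Eq.~(\ref{eq:c}) multiplied by $\pi_*g_*$. In the other direction, test functions supported in $(1,R)$ give Eq.~(\ref{eq:a}), so the mobile components are in $H^2$. The boundary terms then give Eqs.~(\ref{eq:b}, \ref{eq:c}).

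A \emph{mode of rate $s$} is a nonzero solution with $\sigma=0$. By Eq.~(\ref{eq:weak}), rates are nonnegative, and modes of different rates are orthogonal for both $\langle\cdot,\cdot\rangle$ and $\En$.

\begin{lemma}\label{lem:modes}
The space $V$ has an orthogonal basis of modes. The distinct rates can accumulate only at infinity and at the rates $k_{i0}$ of fixed buffers.
\end{lemma}

\begin{proof}
Define a bounded self-adjoint operator $T$ on $V$ by $(Tf,g)_V=\langle f,g\rangle$. It is injective, and its eigenvectors are the modes, with eigenvalues $1/(1+s)$. Let $B$ multiply each fixed component $f_i$ by $\tau_i=1/(1+k_{i0})$ and set all other components to zero. Since $(\pi_i+k_{0i})\tau_i=\pi_i$,
\[
((T-B)f,g)_V=\sum_{i\text{ mobile}}\pi_i\int f_ig_i+\pi_*f_*g_*+\sum_{i\text{ fixed}}k_{0i}\tau_i\int f_ig_0 .
\]
Thus $\|(T-B)^*g\|_V$ is at most a constant times $|g_*|+\sum_{i\text{ mobile}}\max|g_i|$. By the compact embedding of $H^1$, the operator $(T-B)^*$ is compact, and so is $T-B$.

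The polynomial $q(x)=x\prod_{i\text{ fixed}}(x-\tau_i)$ annihilates $B$. Hence $q(T)=q(T)-q(B)$ is compact and self-adjoint, and $V$ is the orthogonal sum of its eigenspaces. On each of them the self-adjoint operator $T$ satisfies a polynomial equation, so it is diagonalizable there. Finally, $q$ tends to zero along any infinite sequence of distinct eigenvalues of $T$. These can therefore accumulate only at $0$ and at the $\tau_i$.
\end{proof}

\subsection*{Proof of the occupancy formula}

(i) {\bf Steady state.} By Lemma \ref{lem:modes}, we can write
\begin{equation}\label{eq:e}
e=\sum_{n\geq0}\phi^{(n)}\qquad\text{in }V,
\end{equation}
where the $\phi^{(n)}$ are the nonzero projections of $e$ on the eigenspaces of $T$. They are modes with distinct rates $s_n$, which we identify in step (iv). The energy $\En(f,f)$ vanishes exactly on the multiples of $\one=(1,\ldots,1;1)$. The term of rate $s_0=0$ is therefore
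\[
\phi^{(0)}=\frac{\langle e,\one\rangle}{\langle\one,\one\rangle}\,\one
=\frac{\pi_*}{\pi_*+\frac13(R^3-1)\sum_{i=0}^M\pi_i}\,\one=P_\infty\one .
\]
The sum (\ref{eq:e}) is infinite, because every mode satisfies Eq.~(\ref{eq:b}) and $e$ does not.

(ii) {\bf Time dependence.} Changing signs in an orthogonal sum does not change its norm. Choosing the signs separately for each $r$, we obtain, with a constant $c$ independent of $r$,
\begin{equation}\label{eq:tail}
\sum_{n>N}|\phi^{(n)}_0(r)|\leq c\,\Bigl\|\sum_{n>N}\phi^{(n)}\Bigr\|_V\longrightarrow0\qquad(N\to\infty).
\end{equation}
For real $s$ at a positive distance from the set $\{s_n\}$, the series
\begin{equation}\label{eq:res}
f^s=\sum_{n\geq0}\frac{\phi^{(n)}}{s_n-s}
\end{equation}
converges in $V$ and solves Eq.~(\ref{eq:weak}) with $\sigma=1$. For $s=-p<0$ it is the only solution, since $\En+p\langle\cdot,\cdot\rangle$ is positive definite. Hence $\tilde P(p,r)=\sum_n\phi^{(n)}_0(r)/(p+s_n)$. By Eq.~(\ref{eq:tail}) and the uniqueness of the Laplace transform,
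\begin{equation}\label{eq:series}
P(t,r)=P_\infty+\sum_{n\geq1}e^{-s_nt}\,\phi^{(n)}_0(r),
\end{equation}
with absolute and uniform convergence for $t\geq0$ and $1\leq r\leq R$.

(iii) {\bf Coefficients.} Fix $n\geq1$. By Eq.~(\ref{eq:JE}) and orthogonality, the flux of the $n$-th mode is its energy:
\[
J_n:=J(\phi^{(n)})=\En(\phi^{(n)},e)=\En(\phi^{(n)},\phi^{(n)})>0 .
\]
Lemma \ref{lem:flux} with $\sigma=0$ shows that $s_n$ is regular, that $F(s_n)=0$, and that $\phi^{(n)}_0=J_nG(s_n,\cdot)$. In particular, $s_n$ is not the rate $k_{i0}$ of a fixed buffer, so it is isolated by Lemma \ref{lem:modes}. Equation (\ref{eq:res}) then gives
\[
J(f^s)=\frac{J_n}{s_n-s}+O(1)\qquad(s\to s_n).
\]
This flux is nonzero near $s_n$. By Lemma \ref{lem:flux} with $\sigma=1$, all nearby $s$ are regular, and
\[
F(s)=-\frac{\mu}{J(f^s)}=\frac{\mu}{J_n}(s-s_n)+O\bigl((s-s_n)^2\bigr).
\]
Thus $F'(s_n)=\mu/J_n>0$ and $\phi^{(n)}_0(r)=\mu G(s_n,r)/F'(s_n)$, which turns Eq.~(\ref{eq:series}) into Eq.~(\ref{eq:P}). Applying $J$ to Eq.~(\ref{eq:e}) gives $\sum_{n\geq1}J_n=\mu$, which is the sum rule (\ref{eq:sum}).

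(iv) {\bf Every zero occurs.} Let $s>0$ be a regular zero of $F$. Lemma \ref{lem:flux} provides a mode $f$ of rate $s$ with $0\neq J(f)=\sum_{n\geq1}\En(f,\phi^{(n)})$. Modes of different rates are orthogonal, so $s$ is one of the $s_n$. This proves the theorem for $\lambda>0$.

\subsection*{Irreversible binding}

For $\lambda=0$, drop the sensor term from $\langle\cdot,\cdot\rangle$ and work in $V_0=\{f\in V:f_*=0\}$. For $s\neq0$, the same integration by parts shows that $f$ solves the system (\ref{eq:sys}) if and only if $h=f+(\sigma/s)\one$ lies in $V_0$ and
\[
\En(h,g)-s\langle h,g\rangle=\sigma\langle e-\one,g\rangle\qquad\text{for all }g\in V_0 .
\]
The proof of Lemma \ref{lem:modes} applies to $V_0$, where all rates are positive because $\one\notin V_0$. Expand $e-\one=\sum_{n\geq1}\phi^{(n)}$ in $V_0$, and put $\phi^{(0)}=\one$ and $s_0=0$, in agreement with $P_\infty=1$. Then Eq.~(\ref{eq:e}) holds and is again an infinite sum. The series (\ref{eq:res}) solves the system with $\sigma=1$, uniquely so for $s<0$. Since $\En(\cdot,\one)=0$, steps (ii)--(iv) are unchanged. This completes the proof. \qed

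\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}

\noindent{\Large\bf Supplementary Information}

\medskip
\noindent The following computations compare the theorem with the formulas of Ref.~\cite{RDG}. They are not used in its proof.

\section{No buffer case}

For $M=0$, Eq.~(\ref{eq:disp}) has the single root $z_0=s=\alpha^2$, and $\omega_0=1$. With $\beta=R-1$,
\[
u(\alpha,1)=\sin(\alpha\beta)-R\alpha\cos(\alpha\beta),\qquad
u'(\alpha,1)=\beta\alpha\cos(\alpha\beta)-(1+R\alpha^2)\sin(\alpha\beta).
\]
Multiplying $F(\alpha^2)$ by $-u'(\alpha,1)$ gives
\begin{align*}
N(\alpha)&=(\lambda-\alpha^2)\,u'(\alpha,1)+\mu\alpha^2u(\alpha,1)\\
&=\bigl[R\alpha^4+(1+\mu-\lambda R)\alpha^2-\lambda\bigr]\sin(\alpha\beta)-\bigl[(\beta+\mu R)\alpha^2-\lambda\beta\bigr]\alpha\cos(\alpha\beta).
\end{align*}
For $\alpha>0$, the values $u(\alpha,1)$ and $u'(\alpha,1)$ cannot both vanish, so every positive zero of $N$ gives a regular $s$. The $\alpha_n$ are therefore exactly the positive zeros of $N$. This is the trigonometric equation of Ref.~\cite{RDG} with its denominator cleared. Equation (\ref{eq:P}) gives
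\begin{equation}
b_n^{(0)}=\frac{2\mu\alpha_n}{N'(\alpha_n)}
=\frac{2\mu}{(w_1\alpha_n^2+w_2)\sin(\alpha_n\beta)+(w_3\alpha_n^2+w_4)\,\alpha_n\cos(\alpha_n\beta)},
\end{equation}
where
\begin{align*}
w_1&=4R+\beta(\beta+\mu R), & w_2&=2(1+\mu-\lambda R)-\lambda\beta^2,\\
w_3&=\beta R, & w_4&=\beta(1+\mu-\lambda R)-3(\beta+\mu R).
\end{align*}
These are the coefficients stated there.

\section{One buffer case}

For one mobile buffer, $z_0$ and $z_1$ solve a quadratic equation, and the weights follow from Eq.~(\ref{eq:weights}):
\begin{equation}
(z-s+k_{01})(D_1z-s+k_{10})=k_{01}k_{10},\qquad
\omega_j=\biggl(1+\frac{D_1k_{01}k_{10}}{(k_{10}-s+D_1z_j)^2}\biggr)^{-1}.
\end{equation}
For one fixed buffer there is a single root,
\begin{equation}
z_0=s+\frac{k_{01}s}{k_{10}-s},\qquad \omega_0=1 .
\end{equation}
In both cases the variables of Ref.~\cite{RDG} are $p=-s$ and $\delta_j^2=-z_j$.

\section{Relation to the determinant formula}

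The general construction of Ref.~\cite{RDG} applies when all buffers are mobile and Eq.~(\ref{eq:disp}) has $M+1$ roots. Up to a constant factor that cancels, its boundary matrix is
\[
C_{ij}=v^{(j)}_i\,u'(\alpha^{(j)},1)-\delta_{i0}\,\mu\,u(\alpha^{(j)},1).
\]
Let $c_j$ be the cofactors of row $0$. The solution there is $\tilde P=-W(r)/Z$, with
\[
W(r)=\mu\sum_jc_j\,u(\alpha^{(j)},r),\qquad Z=(p+\lambda)\det C+\lambda W(1),
\]
and the coefficient of $u(\alpha_n^{(j)},r)$ is $-\mu c_j/\partial_pZ$, evaluated at $p=-s_n$.

Let $s=-p$ be regular, let $C^0$ be the matrix $C$ at $\mu=0$, and put $d=\det C^0$. Then $d\neq0$, because the $v^{(j)}$ are linearly independent. By Eq.~(\ref{eq:unit}), $C^0$ maps the vector with entries $\omega_j/u'(\alpha^{(j)},1)$ to $(1,0,\ldots,0)$. The $c_j$ do not depend on $\mu$, so Cramer's rule gives $c_j=d\,\omega_j/u'(\alpha^{(j)},1)$. Consequently,
\begin{equation}
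W(r)=-\mu d\,G(s,r),\qquad \det C=d\bigl(1+\mu G(s,1)\bigr),\qquad Z=-d\,F(s).
\end{equation}
At $p=-s_n$ we have $\partial_pZ=d\,F'(s_n)$. The factor $d$ cancels, and $-\mu c_j/\partial_pZ$ equals the coefficient $b_n^{(j)}$ of Eq.~(\ref{eq:P}).

\end{document}
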